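# Energy-norm rounding error bounds for mixed-precision finite element kernels and assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croci and Wells bounded the rounding errors of mixed-precision finite element (FE) kernels in the max norm. In their bound the low-precision unit roundoff $u_s$ multiplies a condition number whose dependence on the discretization was left open. We settle this dependence and then pass to the energy norm. We treat mass and Poisson forms with a positive coefficient and a positive quadrature rule that is exact for constant data, excluding underflow and overflow.

For their matrix kernel and symmetric Lagrange elements, the condition number is at most $d(d+1)\mu$, where $d$ is the dimension and $\mu$ measures the variation of the data inside one cell. For their action kernel it can grow linearly with the degree. Their matrix kernel can also give solutions with relative energy error at least $u_s/(10h)$.

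We construct matrix and action kernels with essentially the same operation count on the matrix unit. After assembly, their relative energy-norm error is at most $c(d)\mu u_s$ plus high-precision terms, whenever this sum is small. Only the high-precision terms depend otherwise on the mesh, the degree and the quadrature rule. The additional high-precision work is a change of basis. On boxed cells with Gauss–Lobatto nodes, scaled differences suffice, and $\mu$ then also measures the departure of the cell from a rectangular box.

**Keywords:** mixed precision, finite element kernels and assembly, rounding error analysis, energy norm, matrix units, matrix discrepancy.

## 1 Introduction

Matrix multiplication units take their operands in a low precision and accumulate products in a higher one. High-order FE kernels can be organized around these units, with large gains in speed [9, 10]. In this paper we show that this can be done so that the energy-norm error caused by the low precision does not grow under mesh or degree refinement.

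Our starting point is the analysis of Croci and Wells [9] for Lagrange elements and the mass and Poisson forms. Their main result (Theorems 4.8 and 4.9, condensed in Corollary 4.10) states that, to first order, the computed cell matrix satisfies

$$\|\hat A-A\|_{\max}\lesssim\big((u_s+n_qu_q)\kappa_q^A+u_p\kappa_p^A+u_g\kappa_g^A\big)\|A\|_{\max}.\tag{1.1}$$

Here $n_q$ is the number of quadrature nodes, and $u_s,u_q,u_p,u_g$ are the unit roundoffs for storage, accumulation, polynomial evaluation and geometry. The action $v=Aw$ obeys a similar bound with a condition number $\kappa_q^v$. If only the storage is in low precision, the leading term is $u_s\kappa_q^A$ or $u_s\kappa_q^v$.

Two questions remain. First, these condition numbers are not estimated in [9]. A footnote in Section 4.5 there leaves open whether they depend on $n_q$ or on the degree $p$. Second, a small max-norm error does not imply an accurate FE solution. The natural requirement for that purpose is a small relative error in the energy norm $\|w\|_A=(w^TAw)^{1/2}$ of the assembled matrix.

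The later work of Habera, Kühner, Croci and Zilian [15] provides a posteriori error estimates for kernels. We know of no a priori bound that improves on (1.1). Energy-norm rounding error analyses exist for multigrid [18], where the effect of rounding the matrix grows with its condition number.

Several of our ingredients are known. Keeping a stiffness matrix in factored form to protect its accuracy goes back to Argyris and Brønlund [1]; see also [12]. Cell-by-cell spectral comparison is used in [6]. Taking differences first reduces rounding errors in finite difference schemes [8], and [21] separates a stencil from a well-conditioned dense factor for use on tensor cores. We also use edge functions [14], their degree-uniform stability [7, 19], error-free products [11], and the discrepancy theorem of Kyng, Luh and Song [17].

Under Assumptions 2.1 and 3.1 below, we make the following contributions.

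- **The condition numbers in (1.1).** For the unchanged matrix kernel of [9], $\kappa_q^A=1$ for the mass form. For the Poisson form with symmetric nodes, $\kappa_q^A\le d(d+1)\mu$ (Theorem 4.1). On an affine cell of any shape, $\mu$ is the ratio of the largest to the smallest coefficient value in that cell. In contrast, $\kappa_q^v$ can grow linearly in $p$ (Proposition 5.1).

- **An energy-norm bound.** This is our main result (Theorem 4.4 and Corollary 4.5). We give kernels, with suitably rounded reference tables, for which a positive definite assembled operator satisfies
$$\sup_{y,w}\frac{|y^T(\hat A-A)w|}{\|y\|_A\|w\|_A},\quad \frac{\|\hat v-Aw\|_{A^{-1}}}{\|Aw\|_{A^{-1}}}\ \le\ c(d)\,\mu\,u_s+\text{high-precision terms},\tag{1.2}$$
whenever the right-hand side is at most one. The first term does not depend on the mesh size, the degree, the quadrature rule or coefficient jumps between cells. One variant covers all Lagrange elements, at the price of a high-precision change of basis. A second, for boxed cells with Gauss–Lobatto nodes, needs only differences and allows sum factorization, but its $\mu$ also measures shear. Coordinate vectors in (1.2) give a max-norm bound for the matrix.

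- **Lower bounds.** The matrix kernel of [9] does not satisfy (1.2): in a one-dimensional example its solution has relative energy error at least $u_s/(10h)$ (Proposition 5.2). For our action kernel the dependence on $\mu$ is $\sqrt\mu$, and this order is attained (Proposition 5.3).

The high-precision terms in (1.2) do depend on the discretization. We bound those arising in the kernels and in assembly explicitly. Errors in the geometry and the coefficient enter as a parameter, and we do not improve their analysis in [9]. The paper is theoretical and reports no timings.

Section 2 collects notation and known results. Section 3 describes the kernels, and Section 4 analyses them. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Background

### 2.1 Notation

- **Norms.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $X$ symmetric positive semidefinite, $\|x\|_X^2=x^TXx$. The symbol $\preceq$ is the semidefinite order. Absolute values of arrays, and the symbol $\le$ between arrays, are entrywise.
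- **Computed quantities** carry a hat.
- **Cells.** The reference cell $\check K$ is the unit simplex or the unit cube in $\mathbb R^d$. Its Lagrange basis of degree $p\ge1$ is $\phi_1,\dots,\phi_{n_\phi}$. The Jacobian of the map from $\check K$ to a cell $K$ is $J$.

### 2.2 Background on rounding error analysis

**Assumption 2.1.** We use three binary formats with unit roundoffs $u_a\le u_q\le u_s\le1/8$, and no underflow or overflow occurs.

1. The operands of the matrix unit are stored in precision $u_s=2^{-n_b}$. Casts to this format round to nearest, except for the reference tables of Section 4.2.
2. The matrix unit returns products with $|\widehat{XY}-XY|\le\tau|X||Y|$, where $\tau\le1/4$.
3. All other operations use precision $u_a\le u_s^2$. We write $\gamma_n=nu_a/(1-nu_a)$ and assume $nu_a<1$ whenever this symbol appears.

If each entry of a product is a sum of at most $N$ nonzero terms accumulated in precision $u_q$, one may take $\tau=Nu_q/(1-Nu_q)$; see [5, 16]. A typical choice of formats is bf16, fp32 and fp64.

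### 2.3 Background on matrix discrepancy and Gauss–Lobatto points

**Theorem 2.1** (Theorem 1.4 in [17]). *Let $\zeta_1,\dots,\zeta_n$ be independent real random variables with finite support, and let $x_1,\dots,x_n\in\mathbb R^m$. There are values $z_i$ in the support of $\zeta_i$ such that*
$$\Big\|\sum_i(z_i-\mathbb E\zeta_i)x_ix_i^T\Big\|\le4\Big\|\sum_i\operatorname{Var}(\zeta_i)(x_ix_i^T)^2\Big\|^{1/2}.$$

The next result is needed only for the algorithmic statement in Lemma 4.2.

**Theorem 2.2** (Theorem 1.1 in [13]). *Given rational symmetric matrices $X_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $s_i$ with $\|\sum_is_iX_i\|\le13\|\sum_iX_i^2\|^{1/2}$.*

Let $\xi_0<\dots<\xi_p$ and $\varrho_0,\dots,\varrho_p$ be the Gauss–Lobatto nodes and weights on $[0,1]$. Let $\ell_j$ be the corresponding Lagrange polynomials, and put $h_i=\xi_i-\xi_{i-1}$.

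**Lemma 2.3.** *There are absolute constants $c_0,c_1$ such that $\max_j\varrho_j\le c_1/p$ and, for all polynomials $f$ of degree at most $p$,*
$$\tfrac13\sum_j\varrho_jf(\xi_j)^2\le\|f\|_{L^2}^2\le\sum_j\varrho_jf(\xi_j)^2,\tag{2.1}$$
$$\sum_i\frac{(f(\xi_i)-f(\xi_{i-1}))^2}{h_i}\le\|f'\|_{L^2}^2\le c_0^2\sum_i\frac{(f(\xi_i)-f(\xi_{i-1}))^2}{h_i}.\tag{2.2}$$

The bound on the weights and (2.1) are classical [3]. The lower bound in (2.2) is the Cauchy–Schwarz inequality. For the upper bound see [7] or [19, Corollary 1].

## 3 Local kernel algorithms and global assembly

### 3.1 Cell kernels

We use the setting of [9]. For the Poisson form $\int_Kz\nabla w\cdot\nabla y$, put $n_d=d$ and $G=|\det J|J^{-1}J^{-T}$, and let $\partial_s$ be the reference partial derivatives. For the mass form $\int_Kzwy$, put $n_d=1$ and $G=|\det J|$, and let $\partial_1$ denote the identity.

Let $(\omega_q,x_q)_{q=1}^{n_q}$ be a quadrature rule on $\check K$, and let $\check C_q=(zG)(x_q)$. Define
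$$(B_s)_{iq}=\partial_s\phi_i(x_q),\qquad C_{st}=\operatorname{diag}_q\big(\omega_q(\check C_q)_{st}\big).$$
The cell matrix is
$$A=\sum_{s,t=1}^{n_d}B_sC_{st}B_t^T.\tag{3.1}$$

**Assumption 3.1.** The nodes $x_q$ lie in $\check K$ and the weights are positive. The rule integrates all products $\partial_s\phi_i\,\partial_t\phi_j$ exactly. At every node, $z>0$ and $J$ is invertible.

Algorithm 1 of [9] rounds $B$ and $C$ to precision $u_s$, forms $H_{st}=C_{st}B_t^T$ in that precision, and accumulates $\sum B_sH_{st}$ on the matrix unit. Algorithm 2 of [9] computes the action as $v=\sum_sB_sr_s$, where $r_s=\sum_tC_{st}B_t^Tw$. The condition numbers in (1.1) are
$$\kappa_q^A=\frac{\big\|\sum_{s,t}|B_s||H_{st}|\big\|_{\max}}{\|A\|_{\max}},\qquad\kappa_q^v=\frac{\big\|\sum_s|B_s||r_s|\big\|_\infty}{\|v\|_\infty}.$$

On each cell we choose an invertible $n_d\times n_d$ matrix $R$ and write
$$\check C_q=R^T\Lambda_qR,\qquad I\preceq\Lambda_q\preceq\mu I\quad\text{for all }q.\tag{3.2}$$
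This defines $\mu$. Let $\sigma$ be the smallest constant such that
$$|a|^T|\Lambda_q||b|\le\sigma\|a\|_{\Lambda_q}\|b\|_{\Lambda_q}\quad\text{for all }a,b,q.\tag{3.3}$$
Then $\sigma\le\max_q\|\Lambda_q\|_F\le\sqrt{n_d}\,\mu$, and $\sigma=1$ if all the $\Lambda_q$ are diagonal.

**Remark 3.1.** On an affine cell, take $R^TR=(\min_qz(x_q))G$. Then $\sigma=1$ and $\mu=\max_qz(x_q)/\min_qz(x_q)$, whatever the size and shape of the cell. For a rectangular box of any aspect ratio, this $R$ can be taken diagonal.

Let $\Lambda$ be the matrix with blocks $\Lambda_{st}=\operatorname{diag}_q((\Lambda_q)_{st})$. By the Cauchy–Schwarz inequality, (3.3) also holds for $\Lambda$. Let $Z$ be the matrix with block rows $\operatorname{diag}_q(\sqrt{\omega_q})B_s^T$. Then (3.1) reads
$$A=Z^T(R\otimes I)^T\Lambda(R\otimes I)Z.$$

### 3.2 Factorizations

We separate the ill-conditioned part of $(R\otimes I)Z$ from a well-conditioned table. Only the table will be sent to the matrix unit.

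**Definition 3.1.** A *factorization with constant $\rho$* is an identity
$$(R\otimes I)Z=ED,\qquad D=\mathcal R\check D.$$
Here $E$ and $\check D$ depend only on the reference element and the quadrature rule, $\mathcal R$ is $R\otimes I$ or a multiple of the identity, and $\rho^{-1}\|g\|\le\|Eg\|\le\|g\|$ for all $g$.

Given a factorization, we have
$$A=D^TMD,\qquad M=E^T\Lambda E,\qquad\rho^{-2}I\preceq M\preceq\mu I.\tag{3.4}$$

**Lemma 3.1.** *Under Assumption 3.1 the following factorizations exist. In each case $E$ is block diagonal, with blocks of at most $n_\phi$ columns.*

| | Element | Admissible $R$ | $\rho$ | Nonzeros of $\check D$ |
|---|---|---|---|---|
| I | boxed, Gauss–Lobatto nodes | diagonal | $c_03^{(d-1)/2}$ (Poisson), $3^{d/2}$ (mass) | at most two per row |
| II | any | any | $1$ | at most $n_dn_\phi^2$ in total |
| III | any | multiple of $I$ | depends only on the reference element | at most two per row |

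*Proof.* **I.** Put $\vartheta_i=\sum_{j\ge i}\ell_j'$. Every $f$ of degree at most $p$ satisfies
$$f'=\sum_{i=1}^p\big(f(\xi_i)-f(\xi_{i-1})\big)\vartheta_i.$$
By (2.1), the Gram matrix of the functions $\ell_j/\sqrt{\varrho_j}$ has its spectrum in $[1/3,1]$. By (2.2), that of the functions $\sqrt{h_i}\,\vartheta_i/c_0$ has its spectrum in $[c_0^{-2},1]$.

For the Poisson form, expand $\partial_sw$ in the tensor-product basis that uses the second family in direction $s$ and the first family in the other directions. Let $\check D_sw$ be the vector of coefficients. For $s=1$ its entries are
$$c_0\Big(\frac{\varrho_{j_2}\cdots\varrho_{j_d}}{h_i}\Big)^{1/2}\big(w_{i,j_2,\dots,j_d}-w_{i-1,j_2,\dots,j_d}\big).$$
Let $F_s$ contain the values of this basis at the quadrature nodes, with row $q$ multiplied by $\sqrt{\omega_q}$. The basis lies in the span of the $\partial_s\phi_i$, so the quadrature rule gives its exact Gram matrix. Hence $F_s^TF_s$ is a Kronecker product of the univariate Gram matrices, and its spectrum lies in $[c_0^{-2}3^{1-d},1]$.

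Take $E=\operatorname{diag}_s(F_s)$, and stack the $\check D_s$ to form $\check D$. Then $Z=E\check D$. Since $R$ is diagonal, $(R\otimes I)E=E(R\otimes I)$. For the mass form, use the first family in every direction.

**II.** Let $\{\psi_l\}$ be an $L^2(\check K)$-orthonormal basis of the span of all the $\partial_s\phi_i$. It has at most $n_\phi$ members. The matrix $U_{ql}=\sqrt{\omega_q}\,\psi_l(x_q)$ has orthonormal columns by Assumption 3.1. Let $\check D_sw$ contain the coefficients of $\partial_sw$ in this basis, stack these blocks, and take $E=I\otimes U$. Then $Z=E\check D$, and $(R\otimes I)E=E(R\otimes I)$ for every $R$.

**III.** For the Poisson form, the kernel of $Z$ consists of the constant vectors. Hence $Zw=Z'(w_i-w_1)_{i\ge2}$, where $Z'$ is $Z$ without its first column, and $Z'$ has full column rank. Take $E=Z'/\|Z'\|$ and $\check Dw=\|Z'\|(w_i-w_1)_{i\ge2}$. For the mass form take $E=Z/\|Z\|$ and $\check D=\|Z\|I$. ∎

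Factorizations I and II are uniform in $p$. Factorization III is a cheap option for general elements, but its constant depends on $p$, and its $\mu$ includes the anisotropy of the cell.

### 3.3 Local kernel algorithms

Let $\hat E$ be a table in the storage format with the same zero blocks as $E$, and let $\hat E_s$ be its $s$-th block row. Define
$$\eta=\|\hat E-E\|,\qquad\beta=\big\||\hat E|\big\|.$$
Both numbers can be computed once for the reference element. Taking Frobenius norms block by block gives $\beta\le(1+\eta)\sqrt{n_\phi}$.

**Algorithm A (bilinear forms).**

1. Round $\Lambda$ to precision $u_s$, obtaining $\hat\Lambda$.
2. Form $H_{st}=\hat\Lambda_{st}\hat E_t$ exactly. Let $H'_{st}$ be its rounding to precision $u_s$, and let $H''_{st}=H_{st}-H'_{st}$.
3. On the matrix unit, compute the lower triangle of $\sum_{s,t}(\hat E_s^TH'_{st}+\hat E_s^TH''_{st})$. Extend it symmetrically to obtain $\hat M$.
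4. Keep the factors $D$ and $\hat M$, or evaluate the lower triangle of $D^T\hat MD$ in precision $u_a$ and extend it symmetrically.

Step 2 is Dekker's error-free product [11]. Up to a power of two, an entry of $H_{st}$ is an integer with at most $2n_b$ bits. Its rounding error is then an integer of modulus at most $2^{n_b-1}$, so $H''_{st}$ is representable in the storage format.

**Algorithm B (actions).**

1. Compute $g=Dw$ in precision $u_a$.
2. Round $g$ to precision $u_s$ and compute $a=\hat Eg$ on the matrix unit.
3. Compute $r=\Lambda a$ in precision $u_a$.
4. Round $r$ to precision $u_s$ and compute $f=\hat E^Tr$ on the matrix unit.
5. Compute $v=D^Tf$ in precision $u_a$.

Batching cells turns steps 2 and 4 into matrix-matrix products, as in [9]. Zero blocks are skipped in both algorithms. In Assumption 2.1 we may therefore take $N=2n_q$ for factorizations I and II, and $N=2n_d^2n_q$ for III.

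**Remark 3.2 (cost).** Algorithm A uses at most $n_d^2n_qn_\phi(n_\phi+1)$ multiplications on the matrix unit, against $n_d^2n_qn_\phi^2$ for Algorithm 1 of [9]. Symmetry pays for the splitting. Algorithm B uses two table products, as does Algorithm 2 of [9] with its evaluation of $w$. Once $R$ and $\Lambda$ are available, the high-precision work in Algorithm B is $O(n_\phi+n_q)$ for I and III, and $O(n_\phi^2+n_q)$ for II.

**Remark 3.3.** Factorization II does not require a nodal basis, and on simplices this can be used to reduce its cost. Consider the Poisson form, and let $b$ be the product of the barycentric coordinates. Replace the interior nodal functions by the functions $bP$, where $P$ runs over orthogonal polynomials for the weight $b$. The FE space and its boundary degrees of freedom are unchanged.

Integration by parts shows that $\partial_s(bP)$ is orthogonal to all polynomials of degree at most $\deg P$. Its own degree is at most $\deg P+d$. If the $\psi_l$ are ordered by degree, it therefore has $O(p^{d-1})$ nonzero coefficients. There are $O(p^{d-1})$ boundary functions, so $\check D$ has $O(n_\phi^2/p)$ nonzeros. Sparse bases of this kind are developed in [4].

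### 3.4 Global assembly

Let $L_K$ be the Boolean local-to-global matrix of the cell $K$. It has at most one nonzero in each row and column, and its columns for Dirichlet degrees of freedom vanish. Write $y_K=L_K^Ty$. The exact global matrix and the output of Algorithm A in factored form are
$$A^g=\sum_KL_KA_KL_K^T,\qquad\tilde A^g=\sum_KL_KD_K^T\hat M_KD_KL_K^T.$$
We write $\hat A^g$ for the matrix that is multiplied out and assembled in precision $u_a$, and $\hat v^g$ for the assembled output of Algorithm B.

We store $\check D$ in precision $u_a$ and apply $D$ as the product of its two factors. Put $\bar D=|\mathcal R||\check D|$ and $k=n_d+k_0+m_K+1$. Here $k_0$ bounds the number of nonzeros in a row or column of $\check D$, and $m_K$ bounds the number of cells that share a degree of freedom. The standard bounds for matrix products and sums [16, Chapter 3] give
$$|\hat g_K-D_Kw_K|\le\gamma_k\bar D_K|w_K|,\tag{3.5}$$
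$$\Big|\hat v^g-\sum_KL_KD_K^T\hat f_K\Big|\le\gamma_k\sum_KL_K\bar D_K^T|\hat f_K|,\tag{3.6}$$
$$|\hat A^g-\tilde A^g|\le\gamma_{2k}\sum_KL_K\bar D_K^T|\hat M_K|\bar D_KL_K^T.\tag{3.7}$$

## 4 Rounding error analysis

We first bound $\kappa_q^A$ for the original kernel. We then analyse the tables, the new local kernels and their assembly, in that order. Assumptions 2.1 and 3.1 hold throughout.

### 4.1 Max-norm bounds for the original matrix kernel

**Theorem 4.1.** *For the mass form, $\kappa_q^A=1$. For the Poisson form, suppose that the Lagrange nodes are invariant under the affine symmetries of $\check K$, and let (3.2) hold for some invertible $R$. Then*
$$\kappa_q^A\le d\mu\quad\text{on boxed cells},\qquad\kappa_q^A\le d(d+1)\mu\quad\text{on simplices}.$$

*Proof.* For the mass form, the Cauchy–Schwarz inequality gives
$$\sum_q\omega_q\check C_q|\phi_i(x_q)||\phi_j(x_q)|\le(A_{ii}A_{jj})^{1/2}\le\|A\|_{\max}.$$
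Since $\kappa_q^A\ge1$ always holds, the first claim follows.

For the Poisson form, put $\bar C=R^TR$ and $\nu=\max_i\|\nabla\phi_i\|_{L^2}^2$. We have $\|\check C_q\|_F\le\operatorname{tr}\check C_q\le\mu\operatorname{tr}\bar C$. By exactness of the quadrature rule,
$$\Big(\sum_{s,t}|B_s||H_{st}|\Big)_{ij}\le\mu\operatorname{tr}\bar C\sum_q\omega_q\|\nabla\phi_i(x_q)\|\,\|\nabla\phi_j(x_q)\|\le\mu\nu\operatorname{tr}\bar C.\tag{4.1}$$

It remains to bound $\|A\|_{\max}$ from below. Let $\phi$ be a basis function that attains $\nu$. Let $\mathcal S$ be the group of affine symmetries of $\check K$, and write $S'$ for the linear part of $S\in\mathcal S$. Each $\phi\circ S$ is a basis function. Since $S$ preserves volume,
$$Q(b):=\frac1{|\mathcal S|}\sum_S\|b\cdot\nabla(\phi\circ S)\|_{L^2}^2=\frac1{|\mathcal S|}\sum_S\|(S'b)\cdot\nabla\phi\|_{L^2}^2.$$

On the cube, $S'$ runs over the signed permutations, so $Q(b)=\nu\|b\|^2/d$.

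On the simplex, $\mathcal S$ acts transitively on the $d(d+1)/2$ edges. Thus $Q$ takes a common value $c$ on the edge vectors $e_s$ and $e_s-e_t$. This value is the mean of $\|e\cdot\nabla\phi\|_{L^2}^2$ over all edge vectors $e$. Keeping only the vectors $e_s$ gives $c\ge2\nu/(d(d+1))$. By polarization,
$$Q(b)=\frac c2\Big(\|b\|^2+\Big(\sum_sb_s\Big)^2\Big)\ge\frac{\nu\|b\|^2}{d(d+1)}.$$

Let $b_1^T,\dots,b_d^T$ be the rows of $R$, so that $\bar C=\sum_lb_lb_l^T$. Since $\check C_q\succeq\bar C$, we have $A_{ii}\ge\sum_l\|b_l\cdot\nabla\phi_i\|_{L^2}^2$ for every $i$. Averaging over the functions $\phi\circ S$ gives
$$\|A\|_{\max}\ge\sum_lQ(b_l).$$
The right-hand side is at least $\nu\operatorname{tr}\bar C/d$ on the cube, and at least $\nu\operatorname{tr}\bar C/(d(d+1))$ on the simplex. Dividing (4.1) by these bounds proves the theorem. ∎

Before boundary conditions are imposed, $\|A_K\|_{\max}\le\|A^g\|_{\max}$, because the largest entry of $A_K$ is diagonal and diagonal contributions are nonnegative. Hence the same bounds hold for the global condition number $\bar\kappa_q^A$ in [9, Corollary 4.12], with $\mu$ replaced by its maximum over the cells.

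### 4.2 Rounding the reference tables

For rounding to nearest, the entrywise error bound gives only $\eta\le u_s\||E|\|\le u_s\sqrt{n_\phi}$. The matrix concentration bound for stochastic rounding retains a logarithmic factor; see [20]. The table is computed offline, however, so we are free to choose the rounding directions.

**Lemma 4.2.** *The entries of any real matrix $E$ can be rounded up or down to the storage format, leaving representable entries unchanged, so that*
$$\|\hat E-E\|\le8u_s\|E\|.$$
*If $E$ is given in a binary floating-point format, such a rounding with $52$ in place of $8$ can be found in deterministic polynomial time.*

*Proof.* Let $E$ be $n\times m$, and put $x_{ij}=(e_i,e_j)\in\mathbb R^{n+m}$. For any array $Y$, the upper right block of $\sum Y_{ij}x_{ij}x_{ij}^T$ is $Y$. Also,
$$(x_{ij}x_{ij}^T)^2=2x_{ij}x_{ij}^T\preceq4\operatorname{diag}(e_ie_i^T,e_je_j^T).$$
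Every row and column of $E$ has Euclidean norm at most $\|E\|$. Therefore
$$\Big\|\sum_{i,j}E_{ij}^2(x_{ij}x_{ij}^T)^2\Big\|\le4\|E\|^2.\tag{4.2}$$

Let $\Delta_{ij}$ be the gap between the two storage numbers that enclose $E_{ij}$, with $\Delta_{ij}=0$ if $E_{ij}$ is representable. Then $\Delta_{ij}\le2u_s|E_{ij}|$. Let the $\zeta_{ij}$ be independent, supported on these two numbers, and with mean $E_{ij}$. Their variances satisfy
$$\operatorname{Var}(\zeta_{ij})\le\Delta_{ij}^2/4\le u_s^2E_{ij}^2.$$
Theorem 2.1 and (4.2) give the first claim.

For the second claim we round one bit at a time, following Beck and Spencer [2]. Write $E_{ij}$ as its lower neighbour plus $t_{ij}\Delta_{ij}$, where $t_{ij}\in[0,1]$ has at most $l_0$ binary digits. For $l=l_0,\dots,1$, consider the entries for which $t_{ij}$ is an odd multiple of $2^{-l}$. Apply Theorem 2.2 to the corresponding matrices $\Delta_{ij}x_{ij}x_{ij}^T$, and add $s_{ij}2^{-l}$ to $t_{ij}$.

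After this step every $t_{ij}$ is a multiple of $2^{1-l}$ in $[0,1]$. By (4.2), the step changes the table by at most $13\cdot4u_s2^{-l}\|E\|$ in norm. Summing over $l$ completes the proof. ∎

The theorems below hold for any table, through its value of $\eta$. Any tabulation error is included in $\eta$.

### 4.3 Local kernel error bounds

In Theorems 4.3 and 4.4 we regard the stored floating-point arrays $R$ and $\Lambda_q$ as the definition of the data, so that (3.2) holds exactly. Corollary 4.5 removes this convention. Define
$$\chi=\rho\sqrt\mu,\qquad\alpha=u_s+(1+u_s)(\eta+\beta\tau),$$
$$\epsilon_A=(1+\chi\eta)^2(1+\sigma u_s)-1+2\sigma\chi^2\beta^2\tau,\qquad\epsilon_v=(1+\chi\alpha)^2(1+\sigma\gamma_{n_d})-1.$$

**Theorem 4.3.** *Let one of the factorizations of Lemma 3.1 be used.*

*(a) For all $x$ and $g$, the matrix $\hat M$ of Algorithm A satisfies*
$$|x^T(\hat M-M)g|\le\epsilon_A\|x\|_M\|g\|_M,\qquad|x|^T|\hat M||g|\le2\sigma\mu\beta^2\|x\|\|g\|.$$

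*(b) Steps 2–4 of Algorithm B, applied to a vector $g$, return $\hat f$ with*
$$\|\hat f-Mg\|_{M^{-1}}\le\epsilon_v\|g\|_M.$$

*(c) Consider factorization I with a tensor-product rule whose univariate factors are exact to degree $2p$. Suppose that steps 2 and 4 use sum factorization, with a cast to precision $u_s$ before each of the $d$ sweeps. Then (b) holds with $\alpha$ replaced by $(1+\alpha)^d-1$, where $\eta$, $\beta$ and $\tau$ now refer to the univariate tables.*

*Proof.* By (3.2) and (3.4), for all vectors of the appropriate sizes,
$$\|g\|\le\rho\|g\|_M,\qquad\|f\|_{M^{-1}}\le\rho\|f\|,\qquad\|a\|_\Lambda\le\sqrt\mu\,\|a\|,\qquad\|r\|\le\sqrt\mu\,\|r\|_{\Lambda^{-1}}.\tag{4.3}$$
Moreover $\|Eg\|_\Lambda=\|g\|_M$, and by duality $\|E^Tr\|_{M^{-1}}\le\|r\|_{\Lambda^{-1}}$.

**(a)** We treat in turn the table, the cast of $\Lambda$ and the accumulation. By (4.3), $\|(\hat E-E)g\|_\Lambda\le\chi\eta\|g\|_M$. Hence $\|\hat Eg\|_\Lambda\le(1+\chi\eta)\|g\|_M$ and
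$$|x^T(\hat E^T\Lambda\hat E-M)g|\le\big((1+\chi\eta)^2-1\big)\|x\|_M\|g\|_M.\tag{4.4}$$
Since $|\hat\Lambda-\Lambda|\le u_s|\Lambda|$, inequality (3.3) gives
$$|x^T\hat E^T(\hat\Lambda-\Lambda)\hat Eg|\le\sigma u_s(1+\chi\eta)^2\|x\|_M\|g\|_M.\tag{4.5}$$

Put $P=|\hat E|^T|\Lambda||\hat E|$. By (3.3) and (4.3),
$$|x|^TP|g|\le\sigma\mu\beta^2\|x\|\|g\|\le\sigma\chi^2\beta^2\|x\|_M\|g\|_M.\tag{4.6}$$
The splitting in step 2 is exact, so the exact value of the sum in step 3 is $\hat E^T\hat\Lambda\hat E$. Also,
$$|H'_{st}|+|H''_{st}|\le(1+2u_s)(1+u_s)|\Lambda_{st}||\hat E_t|.$$
Since $u_s\le1/8$ and $\tau\le1/4$, we have $(1+\tau)(1+2u_s)(1+u_s)<2$. Therefore
$$|\hat M-\hat E^T\hat\Lambda\hat E|\le2\tau P,\qquad|\hat M|\le2P.\tag{4.7}$$
These inequalities first hold on the lower triangle, and then everywhere because all the matrices in them are symmetric. Combining (4.4)–(4.7) proves (a).

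**(b)** Suppose that a vector $x$ is rounded to precision $u_s$ and multiplied by $\hat E$ on the matrix unit. Because $\|E\|\le1$, the result differs from $Ex$ in norm by at most
$$u_s\|x\|+(\eta+\beta\tau)(1+u_s)\|x\|=\alpha\|x\|.\tag{4.8}$$
The same holds for the transposes.

Let $\hat a,\hat r,\hat f$ be the outputs of steps 2, 3 and 4, and put
$$e_1=\hat a-Eg,\qquad e_2=\hat r-\Lambda\hat a,\qquad e_3=\hat f-E^T\hat r.$$
We have $|e_2|\le\gamma_{n_d}|\Lambda||\hat a|$. Together with (3.3), (4.3) and (4.8), this gives
$$\|e_1\|_\Lambda\le\chi\alpha\|g\|_M,\qquad\|e_2\|_{\Lambda^{-1}}\le\sigma\gamma_{n_d}\|\hat a\|_\Lambda,\qquad\|e_3\|_{M^{-1}}\le\chi\alpha\|\hat r\|_{\Lambda^{-1}}.$$
Write $t_1=\chi\alpha$ and $t_2=\sigma\gamma_{n_d}$. Then
$$\|\hat a\|_\Lambda\le(1+t_1)\|g\|_M,\qquad\|\hat r\|_{\Lambda^{-1}}\le(1+t_1)(1+t_2)\|g\|_M.$$
From $\hat f-Mg=E^T\Lambda e_1+E^Te_2+e_3$ we obtain
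$$\|\hat f-Mg\|_{M^{-1}}\le\big(t_1+t_2(1+t_1)+t_1(1+t_1)(1+t_2)\big)\|g\|_M=\epsilon_v\|g\|_M.$$

**(c)** Each $F_s$ is a product of $d$ matrices $I\otimes X\otimes I$, where $X$ is a univariate table with $\|X\|\le1$. Kronecker products with the identity do not change $\eta$ or $\beta$, so (4.8) applies to every sweep. By induction, the error after $j$ sweeps is at most $((1+\alpha)^j-1)\|x\|$. The proof of (b) uses the table products only through (4.8), and the claim follows. ∎

### 4.4 Global assembly error bounds

From now on $\mu$ and $\sigma$ denote their maxima over the cells. Define
$$\mathcal N(y)^2=\sum_K\big\|\bar D_K|y_K|\big\|^2,\qquad\kappa_a=\sup_{y\ne0}\frac{\mathcal N(y)}{\|y\|_{A^g}},$$
the latter when $A^g$ is positive definite. The number $\kappa_a$ carries the conditioning of the global problem. It will multiply only the unit roundoff $u_a$.

**Theorem 4.4.** *In the setting of Theorem 4.3, on any mesh and for all $y$ and $w$,*
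$$|y^T(\tilde A^g-A^g)w|\le\epsilon_A\|y\|_{A^g}\|w\|_{A^g},\tag{4.9}$$
$$|y^T(\hat A^g-\tilde A^g)w|\le2\sigma\mu\beta^2\gamma_{2k}\,\mathcal N(y)\mathcal N(w).\tag{4.10}$$
*If $A^g$ is positive definite and $w$ is stored in precision $u_a$, then*
$$|y^T(\hat v^g-A^gw)|\le\Big((1+\epsilon_v)\big(1+\sqrt\mu\,\kappa_a\gamma_k\big)^2-1\Big)\|y\|_{A^g}\|w\|_{A^g}.\tag{4.11}$$

*Proof.* Stack the vectors $D_Ky_K$ and $D_Kw_K$ over all cells to form $x$ and $g$. Let $M$ now denote $\operatorname{diag}_K(M_K)$. By (3.4),
$$\|x\|_M=\|y\|_{A^g},\qquad\|g\|_M=\|w\|_{A^g}.$$
Summing the first bound of Theorem 4.3(a) over the cells and applying the Cauchy–Schwarz inequality gives (4.9). In the same way, (3.7) and the second bound of Theorem 4.3(a) give (4.10).

For (4.11), put $\theta=\sqrt\mu\,\kappa_a\gamma_k$. By (3.5) and $M\preceq\mu I$,
$$\|\hat g-g\|_M\le\sqrt\mu\,\gamma_k\mathcal N(w)\le\theta\|w\|_{A^g}.$$
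Apply Theorem 4.3(b) to $\hat g$ on each cell and sum the squares. This gives
$$\|\hat f-Mg\|_{M^{-1}}\le\big((1+\epsilon_v)(1+\theta)-1\big)\|w\|_{A^g},$$
$$\|\hat f\|_{M^{-1}}\le(1+\epsilon_v)(1+\theta)\|w\|_{A^g}.$$
By (3.6) and $\|\hat f\|\le\sqrt\mu\,\|\hat f\|_{M^{-1}}$,
$$|y^T\hat v^g-x^T\hat f|\le\gamma_k\mathcal N(y)\|\hat f\|\le\theta\|y\|_{A^g}\|\hat f\|_{M^{-1}}.$$
Since $y^TA^gw=x^TMg$, the triangle inequality yields (4.11). ∎

**Remark 4.1.** For factorizations I and III, $\bar D=|D|$ has at most two nonzeros per row, and $\|De_i\|^2\le\rho^2A_{ii}$. Hence
$$\mathcal N(y)^2\le2\rho^2\,y^T\operatorname{diag}(A^g)\,y.$$
Thus $\kappa_a^2\le2\rho^2/\lambda$, where $\lambda$ is the smallest eigenvalue of the Jacobi-scaled global matrix. The factored bound (4.9) does not involve $\kappa_a$.

### 4.5 Simplified bounds and consequences

We now allow for errors in the geometry and the coefficient. Let $\check C_q^\star$ be the exact data and $A^\star$ the corresponding global matrix. Suppose that on every cell
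$$(1-\epsilon_C)\check C_q^\star\preceq R^T\Lambda_qR\preceq(1+\epsilon_C)\check C_q^\star,\qquad\epsilon_C<1.\tag{4.12}$$
One may take for $\epsilon_C$ the largest value of $\|(\check C_q^\star)^{-1}\|\,\|R^T\Lambda_qR-\check C_q^\star\|$. These data are computed in high precision, so $\epsilon_C$ does not involve $u_s$.

**Corollary 4.5.** *Let $A^\star$ be positive definite, let (4.12) hold, and let $\eta\le8u_s$, which Lemma 4.2 allows. Then $\beta\le2\sqrt{n_\phi}$. Define*
$$\delta_A=(16\chi+\sigma)u_s+2\sigma\beta^2\big(\chi^2\tau+\mu\kappa_a^2\gamma_{2k}\big)+\epsilon_C,$$
$$\delta_v=20\chi u_s+3\chi\beta\tau+\big(\sigma+2\sqrt\mu\,\kappa_a\big)\gamma_k+\epsilon_C.$$
*If $\delta_A\le1$, then for all $y$ and $w$,*
$$|y^T(\hat A^g-A^\star)w|\le2\delta_A\|y\|_{A^\star}\|w\|_{A^\star}.$$
*If $\delta_v\le1$ and $w$ is stored in precision $u_a$, then Algorithm B gives*
$$\|\hat v^g-A^\star w\|_{(A^\star)^{-1}}\le2\delta_v\|w\|_{A^\star}.$$

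*Proof.* The weights are positive, so (4.12) gives
$$(1-\epsilon_C)A^\star\preceq A^g\preceq(1+\epsilon_C)A^\star.$$
A relative error $\epsilon$ with respect to $A^g$ therefore becomes at most $(1+\epsilon)(1+\epsilon_C)-1$ with respect to $A^\star$. Insert the bounds of Theorem 4.4, and use $\alpha\le10u_s+\tfrac98\beta\tau$ and $1+t\le e^t$. The relative errors are at most $e^{\delta_A}-1$ and $e^{\delta_v}-1$. Finally, $e^t-1\le2t$ on $[0,1]$. ∎

For factorizations I and II we have $\chi\le c(d)\sqrt\mu$ and $\sigma\le\sqrt d\,\mu$, so Corollary 4.5 proves (1.2). For factorization II on affine cells, with the choice in Remark 3.1, the low-precision terms are
$$(16\sqrt\mu+1)u_s\quad\text{in }\delta_A,\qquad20\sqrt\mu\,u_s\quad\text{in }\delta_v.$$
These hold in every dimension and for every degree, node set and cell shape.

The energy-norm bound transfers directly to the solution.

**Corollary 4.6.** *Let $A$ be positive definite. Let $\mathcal A$ be a possibly nonlinear map with $\|\mathcal A(w)-Aw\|_{A^{-1}}\le\epsilon\|w\|_A$ for all admissible $w$, where $\epsilon<1$. If $\|\mathcal A(\hat w)-b\|_{A^{-1}}\le\zeta\|b\|_{A^{-1}}$, then*
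$$\|\hat w-A^{-1}b\|_A\le\frac{\epsilon+\zeta}{1-\epsilon}\|A^{-1}b\|_A.$$
*Iterative refinement with such inner solves, and with exact residuals and updates, multiplies the energy norm of the error by at most the same factor at each step.*

*Proof.* Put $w=A^{-1}b$. Then
$$\|\hat w-w\|_A=\|A\hat w-b\|_{A^{-1}}\le\epsilon\|\hat w\|_A+\zeta\|w\|_A\le\epsilon\|\hat w-w\|_A+(\epsilon+\zeta)\|w\|_A.$$
This proves the first claim. Applying it to the residual equation proves the second. ∎

By Corollary 4.5, we may take for $\mathcal A$ either multiplication by $\hat A^g$ or the computed action.

## 5 Lower bounds

We first show that Theorem 4.1 has no analogue for the action kernel of [9].

**Proposition 5.1.** *Consider the Poisson action on $K=[-1,1]^d$ with $z=1$, Gauss–Lobatto nodes of degree $p\ge3$, and a tensor-product rule satisfying Assumption 3.1. For $w=x_1-x_1^3/3$ we have $\kappa_q^v\ge cp$, with an absolute constant $c>0$.*

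*Proof.* We work in the coordinates of $K$, which does not change $\kappa_q^v$. The nodes, weights and Lagrange polynomials now refer to $[-1,1]$.

Let $d=1$. Then
$$v_j=\int(1-x^2)\ell_j'\,dx=\int2x\ell_j\,dx=2\xi_j\varrho_j,$$
so $\|v\|_\infty\le4c_1/p$. The numerator of $\kappa_q^v$ is
$$X=\max_j\sum_q\omega_q(1-x_q^2)|\ell_j'(x_q)|.$$
Let $T$ be the Chebyshev polynomial of degree $n=p-2$. We have $T'=\sum_jT(\xi_j)\ell_j'$, $|T|\le1$ and $(1-x^2)|T'|\le n$. The rule is exact to degree $2p-2$. Therefore
$$(p+1)X\ge\sum_q\omega_q(1-x_q^2)|T'(x_q)|\ge\frac1n\int_{-1}^1(1-x^2)^2T'^2\,dx=n\int_0^\pi\sin^3t\,\sin^2(nt)\,dt.$$
The last integral is positive for every $n\ge1$ and tends to $2/3$. Hence $X$ is bounded below by a positive absolute constant, which proves the claim for $d=1$.

Each further direction multiplies the denominator by $\max_j\varrho_j$. It multiplies the numerator by $\max_j\sum_q\omega_q|\ell_j(x_q)|\ge\max_j\varrho_j$. The claim follows for all $d$. ∎

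Proposition 5.1 concerns the constant in an upper bound. The next result concerns the error that is actually committed. It shows that a change of algorithm is necessary for (1.2).

**Proposition 5.2.** *Consider $-w''=1$ on $(0,1)$ with zero boundary values. Use quadratic elements on a uniform mesh with $h=2^{-l}\le1/2$, the two-point Gauss rule and the exact load vector. Let Algorithm 1 of [9] use bf16 storage ($u_s=2^{-8}$), with fp32 accumulation and assembly. Then the exact solution $\hat w$ of the computed linear system satisfies*
$$\frac{\|\hat w-w\|_{A^g}}{\|w\|_{A^g}}\ge\frac{u_s}{10h}.$$

*Proof.* The solution $w=x(1-x)/2$ belongs to the FE space, and $\|w\|_{A^g}^2=1/12$.

With $a=2/\sqrt3$, the derivatives of the reference basis at the two Gauss points are $(a-1,-2a,a+1)$ and $(-a-1,2a,1-a)$. In bf16 they round to
$$\tfrac1{512}(79,-1184,1104),\qquad\tfrac1{512}(-1104,1184,-79).$$
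Since $C=I/(2h)$, the matrix $H$ is formed exactly from these values. Every later partial sum is $2^{-19}/h$ times an integer of modulus below $2^{24}$. Thus accumulation and assembly are exact.

For a cell with nodal values $w_0,w_1,w_2$, put
$$m=\tfrac12(w_0+w_2),\qquad s=w_2-w_0,\qquad t=\tfrac1{512}(1183m-1184w_1),\qquad\theta=\tfrac{1025}{1024}.$$
The cell contributes $(\theta^2s^2+t^2)/h$ to the computed quadratic form, which is therefore positive definite. Its contribution to the load is
$$\tfrac h3(m+2w_1)=h\big(\tfrac{3550}{3552}m-\tfrac{32}{111}t\big).$$

The vertex values and the numbers $t$ are independent variables, and the minimization problem for $\hat w$ decouples in them. On every cell, $t=-\tfrac{32}{111}h^2$. The vertex values solve a linear FE problem with constant data, which is nodally exact. They are therefore the values of $\lambda x(1-x)/2$, where
$$\lambda=\frac{3550}{3552\,\theta^2}>0.99.$$
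In particular $m>0$ on every cell, and $\sum_Khm_K=\lambda(1-h^2)/12$.

The bubble coefficient of $\hat w$ on a cell is
$$w_1-m=-\frac m{1184}+\frac{512}{4107}h^2,$$
while that of $w$ is $h^2/8$. Since $512/4107<1/8$, the bubble coefficient of the error has modulus at least $m/1184$. The bubble has energy $16/(3h)$ and is orthogonal in energy to linear functions. By the Cauchy–Schwarz inequality,
$$\|\hat w-w\|_{A^g}^2\ge\frac{16}{3h}\sum_K\Big(\frac{m_K}{1184}\Big)^2\ge\frac{16}3\Big(\frac{\lambda(1-h^2)}{12\cdot1184\,h}\Big)^2.$$
The relative error is thus at least
$$\frac{2\lambda(1-h^2)}{3\cdot1184\,h}\ge\frac1{2560\,h}=\frac{u_s}{10h}.\qquad∎$$

Finally, we show that the factor $\sqrt\mu$ in the bound for Algorithm B has the right order.

**Proposition 5.3.** *Let $1\le\mu\le u_s^{-2}$. There is a one-cell Poisson problem with this value of $\mu$ on which Algorithm B, with factorization II and an exact first step, has relative energy-norm error at least $u_s\sqrt{\mu/10}$ for some input. This holds however accurately the steps after the first cast are performed.*

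*Proof.* Take one quadratic element on $[0,1]$ with a Dirichlet condition at $0$. Then $D$ is a bijection onto $\mathbb R^2$. Use the two-point Gauss rule, the orthonormal Legendre basis, and coefficient values $\mu$ and $1$ at the two nodes. Thus
$$E=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\mu,1).$$
The vectors $g^\pm=\tfrac32(1,1)\pm\tfrac{u_s}2(1,-1)$ both round to $\tfrac32(1,1)$, so they produce the same output. Since $Eg^\pm=(\pm u_s,3)/\sqrt2$,
$$\|g^\pm\|_M^2\le5,\qquad\|g^+-g^-\|_M=\sqrt{2\mu}\,u_s.$$
The two exact actions are therefore at distance $\sqrt{2\mu}\,u_s$ in the dual energy norm. For one of them, the relative error is at least $\sqrt{2\mu}\,u_s/(2\sqrt5)=u_s\sqrt{\mu/10}$. ∎

## 6 Conclusions

For positive data and symmetric Lagrange nodes, the condition number in the Croci–Wells bound for bilinear forms is controlled by the dimension and by the variation of the data inside a cell. The corresponding statement for actions is false, and their matrix kernel can lose all accuracy in the energy norm under mesh refinement.

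The kernels introduced here avoid this loss. They apply the ill-conditioned factor in high precision and send only a well-conditioned, carefully rounded table to the matrix unit. With factorizations I and II, the low-precision part of the energy-norm error is at most $c(d)\mu u_s$ whenever the total bound is small. By Corollary 4.6, the kernels can then serve inside iterative refinement, and the rate is uniform for as long as the high-precision terms remain small.

For nodal bases on simplices, our degree-uniform action kernel needs a dense high-precision change of basis. We do not know whether $O(n_\phi+n_q)$ high-precision operations suffice in that case. Sign-changing coefficients, range effects and the measured performance of the new kernels also remain to be studied.
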